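\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\ea}[4]{[\![#1,#2,#3;#4]\!]}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Cd}{\mathcal{C}^{\perp_{\mathrm{s}}}}
\newcommand{\Hull}{\mathrm{Hull}(\mathcal{C})}

\begin{document}
\title{Exact entanglement cost of long linear stabilizer codes above a threshold, and of additive codes in large characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Entanglement-assisted quantum codes reach distances beyond half their length by
consuming entangled pairs. We determine exactly how many pairs a stabilizer code of
length $n$, distance $d$ and $k$ logical qudits needs, in three regimes. First,
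consider $\F_q$-linear codes, which for prime $q$ are all stabilizer codes, with
$c\le n-k$ pairs, where $c$ is above a threshold that depends only on $q$ and $k$.
Such a code exists if and only if $qn+k+c$ is at least a classical code length. For
$q\ge3$ this length is a Griesmer sum, and for qubits it is the length of a shortest
even binary code with complementary dual. In this range one transmitted qudit is
therefore worth exactly $q$ pairs. Second, for additive codes with $q=p^h$ and
$d-1\ge n/2$ we prove a lower bound on $c-k$ that is a staircase with $h$ steps, and
we attain it for all parameters when $p>n$. It shows that the Singleton bound of
Brun, Devetak and Hsieh holds when $k$ exceeds $2h-1$ times the Singleton defect, a
condition that is sharp for $p>n$. Third, for linear codes of Singleton defect
$k\ge2$ and odd $q\ge256k^2$ we find the least entanglement at every length from
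$q+1$ to $2q+2$.
\end{abstract}

\section{Introduction}

An entanglement-assisted (EA) quantum code~\cite{BDH2006} sends $k$ logical qudits
of dimension $q$ through $n$ uses of a channel and consumes $c$ maximally entangled
pairs. The pairs buy distances $d$ with $d-1\ge n/2$, which no unassisted code has.
Luo, Ezerman, Grassl and Ling~\cite{Luo} asked how few pairs suffice for given $n$,
$k$ and $d$. We study this question for stabilizer codes.

The Singleton bound of Brun, Devetak and Hsieh (BDH), $2(d-1)\le
n-k+c$~\cite{BDH2014}, fails at large distance~\cite{Grassl}. Grassl, Huber and
Winter (GHW) replaced it by a bound for all codes~\cite{GHW}, which is tight when
the qudit dimension may be chosen freely~\cite{SunJafar}. Less is known when the
dimension is prescribed. The Plotkin bound of Lai, Brun and Wilde~\cite{LBW} does
not involve $c$, and the EA Griesmer bound~\cite{LLG} is for codes built from
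$\F_4$-linear codes. The closest work is that of Baek, Won and Kim~\cite{BWK} on
$\F_q$-linear stabilizer codes. In terms of the Singleton defect $\sigma=n-k-d+1$,
they proved the BDH bound for $k>\sigma$. For $k\le\sigma$ they bounded its
violation by lengths of classical codes. They found the least entanglement for
several families with $k=1$, and at length $2q+2$ for $k=\sigma\le q/2$ wherever the
MDS conjecture is known. Their work leads to two questions: \emph{What is the least
entanglement away from the parameters of largest violation? What replaces the
condition $k>\sigma$ for additive codes?}

We answer the first question for every $q$ and $k$, as soon as the answer exceeds a
constant that depends on $q$ and $k$. A stabilizer code with $c$ pairs gives a
classical linear code of length $qn+k+c$, dimension $2k$ and distance $qd$. For
qubits this code is moreover even and has a complementary dual. The main point is
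that nothing else obstructs existence. We split the weight function of an optimal
classical code into contributions of points and lines of a projective space, in any
prescribed proportion with enough lines. Each line then becomes a qudit that costs
one pair, and each point a qudit that costs none.

For the second question we show that the dimension count behind the GHW bound can be
rounded to an integer at every qudit. The rounded bound holds for all additive codes
with $d-1\ge n/2$ and is exact in characteristic $p>n$. For large odd $q$ we also
settle the lengths between $q+1$ and $2q+2$ that were left open in~\cite{BWK}.

Section~\ref{sec:prelim} defines the codes, Sec.~\ref{sec:main} states the results,
and Sec.~\ref{sec:cost} reads them as statements about resources.
Appendix~\ref{app:prelim} collects preliminary lemmas, Appendix~\ref{app:proofs}
contains the proofs, and Appendix~\ref{app:ex} works out small cases. No proof uses
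a computer.

\section{Entanglement-assisted stabilizer codes}\label{sec:prelim}

We use the notation of~\cite{BWK}. A Pauli operator is a vector of $\F_q^{2n}$ with
component $(x_t,z_t)$ at qudit $t$. Its weight is the number of nonzero components,
and the symplectic form is $\sum_t(x_tz_t'-z_tx_t')$. A \emph{linear} code is given
by an $\F_q$-subspace $\Cc$, or equivalently by its symplectic dual $\Cd$, which may
be any subspace. The hull $\Hull=\Cc\cap\Cd$ is the radical of the form on $\Cd$.
The parameters are determined by~\cite{BDH2006,Galindo}
\begin{equation}\label{eq:par}
 \dim\Cd-\dim\Hull=2k,\qquad \dim\Hull=n-k-c .
\end{equation}
The cosets of $\Hull$ in $\Cd$ are the logical classes, and the distance is the
least weight in $\Cd\setminus\Hull$. In this paper an $\ea{n}{k}{d}{c}_q$ code is a
linear code with $k\ge1$ and distance \emph{at least} $d$, and $c_{\min}(n,k,d)$ is
the least $c$ for which one exists.

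More generally, let $q=b^h$ for a prime power $b$. An \emph{$\F_b$-linear} code on
$n$ qudits is a linear code on $hn$ subqudits of dimension $b$, grouped into $n$
qudits, with weights counted in qudits. We measure $k>0$ and $c$ in qudits as well.
They are then multiples of $1/h$, and the two dimensions in Eq.~\eqref{eq:par},
taken over $\F_b$, are $2hk$ and $h(n-k-c)$. The case $h=1$ gives the linear codes.
The case where $b=p$ is prime gives the additive codes, that is, all stabilizer
codes. We write
\[
 r=n-d+1,\qquad \sigma=r-k,\qquad \theta_u=\frac{q^u-1}{q-1}.
\]
Any $r$ qudits, with the receiver's halves of the pairs, recover the logical qudits.
The BDH bound reads $c\ge k+n-2r$.

\section{The least entanglement}\label{sec:main}

Table~\ref{tab:summary} lists the three regimes, which we treat in turn.

\begin{table}[htbp]
\centering\small
\caption{The least number of pairs by regime.}\label{tab:summary}
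\begin{tabular}{llll}
\toprule
Codes & Range & Least $c$ & By\\
\midrule
linear & value between $c_0(q,k)$ and $n-k$ & $\lambda_q(k,d)-qn-k$ & Thm.~\ref{thm:long}\\
$\F_b$-linear & $2r\le n<b$, $k\le r$ & $k+(n-2r)j/h$ & Thm.~\ref{thm:stair}\\
linear, $k=\sigma\ge2$ & odd $q\ge256k^2$, $q<n\le2q+2$ &
 $n-k-\max\{q+1-2k,\lfloor n/2\rfloor\}$ & Thm.~\ref{thm:diag}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Long linear codes}\label{sec:long}

A binary linear code is even if all its weights are even. It has a complementary
dual (LCD) if the inner product is nondegenerate on it. Let $\lambda_2(k,d)$ be the
least length of an even binary LCD code of dimension $2k$ and distance at least
$2d$. For $q\ge3$ let
\[
 \lambda_q(k,d)=\sum_{i=0}^{2k-1}\Bigl\lceil\frac{qd}{q^i}\Bigr\rceil .
\]

\begin{theorem}[Exact existence criterion]\label{thm:long}
Let $q$ be a prime power and $k\ge1$.

(i) Every $\ea{n}{k}{d}{c}_q$ code satisfies
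\begin{equation}\label{eq:main}
 qn+k+c\ge\lambda_q(k,d).
\end{equation}

(ii) There is a constant $c_0=c_0(q,k)$ such that, whenever $c_0\le c\le n-k$ and
Eq.~\eqref{eq:main} holds, an $\ea{n}{k}{d}{c}_q$ code exists. One can take $c_0=q$
for $k=1$, and $c_0=q^{Ck}$ with an absolute constant $C$ in general.
\end{theorem}

The proof is in Appendix~\ref{app:long}. For part (i) we represent each logical
class by the vector that vanishes on an information set of the hull. This device was
used for unassisted codes by Cleve~\cite{Cleve} and by Ashikhmin and
Litsyn~\cite{AL}. We then concatenate with the simplex code of dimension two, as
in~\cite{CRSS}.

The codes of part (ii) are built from repetition blocks. Let $V=\F_q^{2k}$. For
$i=1,\dots,L$ choose two independent functionals $\varphi_i,\psi_i\in V^*$ and a
block of $a_i+1$ qudits, where $a_i\ge0$. Let $\Cd$ consist of the vectors for which
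some $v\in V$ satisfies, for every $i$,
\begin{equation}\label{eq:blocks}
 x_t=\varphi_i(v)\ \text{ for all $t$ in block $i$},\qquad
 \sum_{t\text{ in block }i}z_t=\psi_i(v).
\end{equation}
Blocks of two qudits are the pairs with hull generator $Z\otimes Z^{-1}$
of~\cite{BWK}. If the form $\sum_i\varphi_i\wedge\psi_i$ is nondegenerate, the code
uses $L-k$ pairs however long the blocks are. Block $i$ contributes to the weight as
the line $\langle\varphi_i,\psi_i\rangle$ together with $a_i$ copies of the point
$\langle\varphi_i\rangle$. It remains to realize an optimal weight function with
prescribed numbers of points and lines. For lines alone and the Solomon--Stiffler
weight function~\cite{SS}, this is how Kurz attained the Griesmer bound for classical
additive codes~\cite{Kurz}. For $q\ge3$ rescaling makes the form nondegenerate. For
$q=2$ the parities of the weights determine the form, and this is the origin of the
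LCD condition.

\begin{corollary}[Optimal distances]\label{cor:small}
The largest $d$ for which an $\ea{n}{k}{d}{c}_q$ code exists is
\[
\begin{cases}
 \lfloor(qn+c+1)/(q+1)\rfloor & \text{if } k=1,\ q\ge3,\ q\le c\le n-1,\\
 \lfloor(2n+2\lfloor c/2\rfloor+1)/3\rfloor & \text{if } k=1,\ q=2,\ 2\le c\le n-1,\\
 \lfloor(8n+4c+3)/15\rfloor & \text{if } k=2,\ q=2,\ c_0(2,2)\le c\le n-2.
\end{cases}
\]
\end{corollary}

\subsection{Additive codes}\label{sec:add}

For $2r\le n$ the GHW bound is
$c\ge k+(n-2r)\max\{0,(k-\sigma)/(k+\sigma)\}$. For stabilizer codes the last factor
can be rounded up to a multiple of $1/h$.

\begin{theorem}[Staircase bound]\label{thm:stair}
Let $q=b^h$ and $1\le r\le n/2$, and put
\[
 j=\max\Bigl\{0,\Bigl\lceil h\,\frac{k-\sigma}{k+\sigma}\Bigr\rceil\Bigr\}.
\]
Every $\F_b$-linear code of length $n$ and distance at least $d$ has $k\le r$ and
\begin{equation}\label{eq:stair}
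 c\ge k+\frac jh\,(n-2r).
\end{equation}
If $b>n$, equality is attained for every $k$ with $0<k\le r$ and $hk\in\mathbb Z$.
\end{theorem}

The proof (Appendix~\ref{app:add}) splits the qudits into two sets of size $r$ and a
remainder, as does the entropic proof in~\cite{GHW}. That proof averages over all
such partitions. We instead choose the two sets greedily, extending the greedy choice
of one set in~\cite{BWK}. Each remaining qudit then adds at most $2h\sigma/r$
dimensions to the projection of the hull, and this number can be rounded down. The
codes that attain the bound run Reed--Solomon codes on $j$ subqudits of each qudit
and Grassl's teleportation scheme~\cite{Grassl} on the others. This is the space
sharing of Sun and Jafar~\cite{SunJafar}.

\begin{corollary}[Validity of the BDH bound]\label{cor:bdh}
Let $q=p^h$ with $p$ prime. Every additive code with $k>(2h-1)\sigma$ satisfies the
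BDH bound. If $2r<n<p$, $hk\in\mathbb Z$ and $0<k\le(2h-1)\sigma$, then some additive
code with these $n$ and $k$ and distance at least $d$ violates it.
\end{corollary}

\subsection{The case $k=\sigma$}\label{sec:diag}

For $k=\sigma$ and large $q$, teleportation codes are optimal up to length $q+1$, and
the codes of~\cite{BWK} are optimal at length $2q+2$. Between these lengths the hull
does not grow until $n$ is within $4k$ of the upper end.

\begin{theorem}[Intermediate lengths]\label{thm:diag}
Let $k\ge2$, let $q\ge256k^2$ be odd, and let $q+1\le n\le2q+2$. Then
\[
 c_{\min}(n,k,n-2k+1)=n-k-\max\{q+1-2k,\ \lfloor n/2\rfloor\}.
\]
\end{theorem}

The proof (Appendix~\ref{app:diag}) starts from the arc that Baek, Won and Kim attach
to the hull. A theorem of Thas places this arc on a normal rational curve.
Orthogonality then forces either two qudits over every point used, or a hull whose
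dimension is at least $2k$ below the number of these points.

\section{Implications for entanglement cost}\label{sec:cost}

In the range of Theorem~\ref{thm:long}(ii) the optimal distance depends on $n$ and
$c$ only through $qn+c$. One use of the channel can be traded for exactly $q$ pairs,
in either direction and for every $k$. For qubits, two ebits replace one transmitted
qubit.

For $n\ge c_0+k$ put $G=\lambda_q(k,d)-qn-k$. If $G>n-k$, no linear code exists. If
$c_0\le G\le n-k$, then $c_{\min}=G$. If $G<c_0$, then $c_{\min}\le c_0$. Hence for
fixed $q$ and $k$ the cost is determined wherever it is not bounded by a constant.
One more unit of distance costs $\theta_{2k}/q^{2k-2}\ge q+1$ pairs on average,
whereas the BDH bound charges two. That bound thus errs in both directions by an
amount proportional to $n$. For two logical qubits and $d=8n/15+O(1)$ it demands
about $n/15$ pairs, and a bounded number suffices. At the largest possible distance,
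$d=4n/5+O(1)$, it demands about $3n/5$ pairs, and about $n$ are needed.

Baek, Won and Kim bounded $\dim\Hull$ by a quantity $B_q(k,\sigma)$, which for
$\sigma\ge k$ is at least the largest length of a classical linear code of dimension
$2k$ and Singleton defect at most $\sigma-k$. They asked whether it is attained for
$2\le k<\sigma$. In general it is not.

\begin{corollary}\label{cor:B}
If $2\le k<\sigma$ and $\theta_{2k-1}$ divides $k+\sigma-1$, then every
$\ea{n}{k}{d}{c}_q$ code has $\dim\Hull<B_q(k,\sigma)$.
\end{corollary}

\section{Concluding remarks}

Above a constant number of pairs, the existence of a linear EA stabilizer code is
decided by one inequality. For qubits its right-hand side is a classical quantity,
which we have evaluated in closed form only for $k\le2$. For additive codes with
$d-1\ge n/2$ and $p>n$ the least entanglement is known for all parameters.

Some threshold in Theorem~\ref{thm:long} is necessary (Appendix~\ref{app:ex}). For
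$k\ge2$ we know neither its best value nor the exact cost below it. The staircase
need not be attained in small characteristic. Our lower bounds do not cover
nonadditive codes, and Corollary~\ref{cor:bdh} is false for them. For example, the
additive code of~\cite{BWK} with $q=121$, $n=10$, $k=3$, $d=7$ and $c=4$ still has
$k>\sigma$ and violates the BDH bound when its qudits are embedded in qudits of prime
dimension $127$.

\appendix

\section{Notation and preliminaries}\label{app:prelim}

For a set $T$ of qudits let $\pi_T$ be the projection onto $T$. Let $R(T)$ be the
dimension of $\pi_T(\Hull)$, and let $S(T)$ be the dimension of the space of hull
vectors supported in $T$. For an $\F_b$-linear code these are dimensions over $\F_b$.
The function $R$ is submodular, so $R(T\cup\{t\})-R(T)$ does not increase when $T$
grows. The next lemma adds the term $S(T)$ to the projection lemma of~\cite{BWK}.

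\begin{lemma}[Projections of the hull]\label{lem:proj}
If $|T|=r$, then $R(T)+S(T)\le2h\sigma$.
\end{lemma}

\begin{proof}
A vector of $\Cd$ in the kernel of $\pi_T$ has weight less than $d$ and so belongs to
the hull. Therefore $\dim\pi_T(\Cd)=R(T)+2hk$. In the symplectic space of dimension
$2hr$ on $T$, the subspace $\pi_T(\Cd)$ is orthogonal to the hull vectors supported
in $T$. Hence $R(T)+2hk+S(T)\le2hr$.
\end{proof}

\begin{lemma}[Adding one pair~\cite{Luo}]\label{lem:add}
An $\ea{n}{k}{d}{c}_q$ code with $c<n-k$ gives an $\ea{n}{k}{d}{c+1}_q$ code.
\end{lemma}

\begin{proof}
Write $\Cd=W\oplus\Hull$ and replace the second summand by one of its hyperplanes.
This hyperplane is the new hull, and every new logical class is a subset of an old
one.
\end{proof}

For a subspace $U\le V^*$ let $\chi_U(v)$ be $1$ if some functional in $U$ is nonzero
at $v$, and $0$ otherwise. We write
$(\varphi\wedge\psi)(v,v')=\varphi(v)\psi(v')-\psi(v)\varphi(v')$.

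\begin{lemma}[Repetition blocks]\label{lem:blocks}
If $\omega=\sum_{i=1}^L\varphi_i\wedge\psi_i$ is nondegenerate, then
Eq.~\eqref{eq:blocks} defines a code of length $L+\sum_ia_i$ with $k$ logical qudits
and $L-k$ pairs. The least weight in the logical class $v\in V$ is
\[
 w(v)=\sum_{i=1}^L\bigl(a_i\,\chi_{\langle\varphi_i\rangle}(v)
   +\chi_{\langle\varphi_i,\psi_i\rangle}(v)\bigr).
\]
If $q\ge3$ and $\varphi_1,\psi_1,\dots,\varphi_k,\psi_k$ form a basis of $V^*$, then
$\omega$ can be made nondegenerate, without changing $w$, by multiplying
$\psi_1,\dots,\psi_k$ by nonzero scalars.
\end{lemma}

\begin{proof}
Two solutions of Eq.~\eqref{eq:blocks} that belong to $v$ and $v'$ have symplectic
product $\omega(v,v')$. So the hull consists of the solutions with $v=0$. It has
dimension $\sum_ia_i$, and the quotient is $V$. Eq.~\eqref{eq:par} gives $c=L-k$. On
block $i$ all $a_i+1$ components are nonzero if $\varphi_i(v)\ne0$. Otherwise the
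least weight on the block is $1$ if $\psi_i(v)\ne0$ and $0$ if $\psi_i(v)=0$. The
blocks can be minimized independently.

For the last statement we use a Pfaffian, as in~\cite{BWK}. Multiply $\psi_i$ by
$\eta_i$ for $i\le k$. In the basis of $V$ dual to the given one, $\eta_i$ enters the
matrix of $\omega$ only at $(2i-1,2i)$ and $(2i,2i-1)$. The Pfaffian therefore has
degree at most one in each $\eta_i$, and the coefficient of $\eta_1\cdots\eta_k$ is
$1$. Such a polynomial does not vanish on all of $(\F_q^\times)^k$ when
$|\F_q^\times|\ge2$.
\end{proof}

The last lemma is Grassl's construction~\cite{Grassl} with $n_2$ further qudits. We
allow $k=0$ in it.

\begin{lemma}[Teleportation]\label{lem:tele}
Let $E\colon V\to\F_q^{n_1}$ be linear and injective, and let
$E'\colon V\to\F_q^{2n_2}$ be linear. There is a code of length $n_1+n_2$ with $k$
logical qudits and $k+n_2$ pairs in which every vector of the class $v$ has $x$-part
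$Ev$ on the first $n_1$ qudits and equals $E'v$ on the others.
\end{lemma}

\begin{proof}
For a bilinear form $\beta$ on $V$, let $\Cd$ consist of the vectors
$((Ev\,|\,z),E'v)$ with $z\cdot Ev'=\beta(v,v')$ for all $v'\in V$. The symplectic
product of two of them is $\beta(v',v)-\beta(v,v')+\langle E'v,E'v'\rangle$. Every
alternating form can be written as $\beta(v',v)-\beta(v,v')$, so we may choose
$\beta$ to make this product nondegenerate on $V$. The hull then consists of the
vectors with $v=0$ and has dimension $n_1-2k$.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Long linear codes}\label{app:long}

We use the Griesmer bound~\cite{Griesmer,SS}. A linear code over $\F_q$ of dimension
$m$ and distance at least $D$ has length at least $\sum_{i<m}\lceil D/q^i\rceil$.

\begin{proof}[Proof of Theorem~\ref{thm:long}(i)]
Let $H=\dim\Hull$. Choose $H$ of the $2n$ coordinates $x_t,z_t$ on which the hull
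projects bijectively, and let $W$ be the subspace of $\Cd$ on which they vanish. Then
$\Cd=W\oplus\Hull$. So $W$ has dimension $2k$, its nonzero vectors have weight at
least $d$, and the symplectic form is nondegenerate on it.

Replace each component $(x,z)$ by the $q+1$ symbols $z$ and $x+sz$, $s\in\F_q$. A
nonzero component gives exactly $q$ nonzero symbols. Both $x$ and $z$ occur among the
symbols, so $H$ symbols vanish on all of $W$. Deleting them leaves a linear code of
dimension $2k$, distance at least $qd$ and length $(q+1)n-H=qn+k+c$. For $q\ge3$ the
Griesmer bound gives Eq.~\eqref{eq:main}. For $q=2$ the code is even, and
$(z,x,x+z)\cdot(z',x',x'+z')=xz'+zx'$ shows that its inner product is the symplectic
form of $W$. Hence it is LCD.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}(ii) for $k=1$]
For $q\ge3$ we have $\lambda_q(1,d)=(q+1)d$. For $q=2$, an even code of dimension two
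with no zero coordinate and nonzero weights $2w_1,2w_2,2w_3$ has length
$w_1+w_2+w_3$. The inner product of two distinct nonzero words is congruent to this
length modulo $2$, so the code is LCD exactly when its length is odd. The triples
$(d,d,d)$ and $(d,d,d+1)$ both occur. Hence $\lambda_2(1,d)$ is the least odd integer
that is at least $3d$.

Let $L=c$ if $q=2$ and $c$ is odd, and $L=c+1$ otherwise. Then $q+1\le L\le n$, and
$L$ is odd if $q=2$. Eq.~\eqref{eq:main} gives $qn+L\ge(q+1)d$, that is,
$n-L\le(q+1)(n-d)$. Take $L$ blocks with $\varphi_1,\dots,\varphi_{q+1}$ pairwise
independent. Choose $a_1,\dots,a_{q+1}$ between $0$ and $n-d$ with sum $n-L$, and let
the other $a_i$ be zero. Each $v\ne0$ is annihilated by exactly one $\varphi_i$ with
$i\le q+1$, so $w(v)=n-a_i\ge d$. For $q\ge3$ we make $\omega$ nondegenerate by
rescaling. For $q=2$ each $\varphi_i\wedge\psi_i$ is the only nonzero alternating
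form, and $\omega$ is nondegenerate because $L$ is odd. Lemmas~\ref{lem:blocks}
and~\ref{lem:add} finish the proof.
\end{proof}

Now let $m=2k\ge4$. Points $P$ and lines $\ell$ are the subspaces of $V^*$ of
dimensions one and two, and $\Lambda$ is the number of lines. Let $\mathcal L$ be the
group of integer combinations of the $\chi_\ell$, and $\mathcal M$ the group of
integer combinations of the $\chi_\ell$ and the $\chi_P$. All these functions vanish
at $0$, and statements about their values refer to $v\ne0$. Define the \emph{size} of
a function by
\[
 |w|=\frac1{(q-1)q^{m-2}}\sum_{v\in V}w(v).
\]
This is linear in $w$. If $\dim U=u$, then $|\chi_U|=q^{2-u}\theta_u$. In particular
$|\chi_P|=q$ and $|\chi_\ell|=q+1$. We call a number \emph{small} if its absolute
value is at most $q^{Ck}$, where the absolute constant $C$ may grow at each of
finitely many steps. A function is small if all its values are.

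For $P\le U$ and $u=\dim U\ge2$ we have
\begin{equation}\label{eq:pencil}
 q^{u-2}\chi_U=\sum_{P\le\ell\le U}\chi_\ell-\theta_{u-2}\,\chi_P .
\end{equation}
Indeed, the sum over $\ell$ equals $\theta_{u-1}$ if $\chi_P(v)=1$. It equals
$\theta_{u-1}-\theta_{u-2}=q^{u-2}$ if $\chi_P(v)=0$ and $\chi_U(v)=1$, and it is
zero if $\chi_U(v)=0$.

\begin{lemma}[Optimal weight functions]\label{lem:opt}
For every $d\ge1$ there is $w\in\mathcal M$ with $|w|=\lambda_q(k,d)$ such that $w-d$
is nonnegative and small. For $q=2$ it can be chosen so that
$w(v)+w(v')+w(v+v')\bmod2$ is a nondegenerate bilinear form. Moreover
$\lambda_q(k,d+1)-\lambda_q(k,d)$ is small.
\end{lemma}

\begin{proof}
Let $s=\lceil d/q^{m-2}\rceil$. For $q\ge3$ write
$d=sq^{m-2}-\sum_{u=2}^{m-1}\epsilon_uq^{u-2}$ with $0\le\epsilon_u<q$. Choose
subspaces $U_u$ of dimension $u$ and, following~\cite{SS}, put
\[
 w=sq^{m-2}\chi_{V^*}-\sum_{u=2}^{m-1}\epsilon_uq^{u-2}\chi_{U_u}.
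\]
Then $w\ge d$, and $w\in\mathcal M$ by Eq.~\eqref{eq:pencil}. For $0\le i<m$ we have
$\lceil qd/q^i\rceil=sq^{m-1-i}-\sum_{u>i}\epsilon_uq^{u-1-i}$. Summing over $i$
gives $\lambda_q(k,d)=s\theta_m-\sum_u\epsilon_u\theta_u=|w|$.

For $q=2$, place $s$ copies of the simplex code of dimension $m$, which is
self-orthogonal, next to the direct sum of $k$ even-weight codes of length three. The
result is even and LCD and has distance at least $2d$. So
$\lambda_2(k,d)\le s\theta_m+3k$. Now take a shortest such code, with columns
$P_1,\dots,P_N\in V^*\setminus\{0\}$, and let $w=\frac12\sum_i\chi_{P_i}$ be half its
weight function. Then $w\ge d$ and $|w|=N$. The form in the statement is the inner
product of the code, which is nondegenerate. Distinct $P,P'$ spanning $\ell$ satisfy
$\chi_P+\chi_{P'}+\chi_{P+P'}=2\chi_\ell$. Hence, with $\chi_0=0$, the map
$P\mapsto\chi_P$ is additive modulo $2\mathcal M$. The code is even, so
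$\sum_iP_i=0$, and therefore $w\in\mathcal M$.

In both cases $|w|-d\theta_m/q^{m-2}$ is nonnegative and small. This gives the last
statement. The same number is the size of the nonnegative function $w-d\chi_{V^*}$,
so that function is small.
\end{proof}

\begin{lemma}[Combinations of lines]\label{lem:lines}
If $w\in\mathcal M$ is small and $q+1$ divides $|w|$, then $w$ is a combination of
the $\chi_\ell$ with small integer coefficients.
\end{lemma}

\begin{proof}
Any two points $P,P'$ lie in a subspace $U$ of dimension three. Subtracting the two
instances of Eq.~\eqref{eq:pencil} gives $\chi_P-\chi_{P'}\in\mathcal L$. For a line
$\ell\ge P$ we have $\sum_{P'\le\ell}\chi_{P'}=q\chi_\ell$, and hence
\begin{equation}\label{eq:point}
 (q+1)\chi_P=q\chi_\ell+\sum_{P'\le\ell}(\chi_P-\chi_{P'})\in\mathcal L .
\end{equation}
Every $w\in\mathcal M$ is congruent modulo $\mathcal L$ to $e\chi_P$ for some integer
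$e$, and then $|w|\equiv-e\pmod{q+1}$. So the hypothesis on $|w|$ gives
$w\in\mathcal L$.

It remains to bound the coefficients. Put $D=(q+1)q^{m-2}$. If $U$ is the annihilator
of $v\ne0$, then $\chi_{V^*}-\chi_U$ is the indicator function of the nonzero
multiples of $v$. By Eqs.~\eqref{eq:pencil} and~\eqref{eq:point}, $D$ times this
function is a combination of lines with small integer coefficients. The same
therefore holds for $Dy$, for every small $y\in\mathcal L$. Now take any integer
expression of $w$ in the $\chi_\ell$ and reduce its coefficients modulo $D$. This
gives $w=\sum_\ell\mu_\ell\chi_\ell+Dy$ with $0\le\mu_\ell<D$ and $y\in\mathcal L$.
The function $y$ is small because $w$ is.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}(ii) for $k\ge2$]
We may assume that $d$ is the largest integer satisfying Eq.~\eqref{eq:main}. Let $w$
be as in Lemma~\ref{lem:opt}, and put $L=\lambda_q(k,d)-qn$ and $H=n-L$. The number
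$k+c-L$ is nonnegative, and it is small by the maximality of $d$. Thus $H\ge0$ and
$|w|=qH+(q+1)L$.

Choose integers $a_P\ge0$ with sum $H$ that differ from each other by at most one,
and put
\[
 w'=w-\sum_Pa_P\chi_P-\lfloor L/\Lambda\rfloor\sum_\ell\chi_\ell .
\]
The functions $\sum_P\chi_P$ and $\sum_\ell\chi_\ell$ are constant on nonzero
vectors, so any two values of $w'$ differ by a small amount. The size
$|w'|=(q+1)(L\bmod\Lambda)$ is small as well. Hence $w'$ is small, and
Lemma~\ref{lem:lines} applies to it. We obtain
\[
 w=\sum_Pa_P\chi_P+\sum_\ell\mu_\ell\chi_\ell ,
\]
where each integer $\mu_\ell$ differs from $L/\Lambda$ by a small amount. Comparing
sizes gives $\sum_\ell\mu_\ell=L$. If $c\ge q^{Ck}$ with $C$ large enough, then every
$\mu_\ell$ is at least $q+1$.

Take $\mu_\ell$ blocks for each line $\ell$, with $\varphi_i,\psi_i$ a basis of
$\ell$. Assign to each point $P$ its own block on some line through $P$. This is
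possible because a line has only $q+1$ points. On that block let $\varphi_i$ span $P$
and let $a_i=a_P$. On all other blocks let $a_i=0$. The length is $L+H=n$, and the
weight function of Lemma~\ref{lem:blocks} is $w\ge d$.

All lines occur, so some $k$ of the blocks provide a basis of $V^*$. For $q\ge3$ we
can therefore make $\omega$ nondegenerate. For $q=2$ the functions $\chi_P$ are
linear modulo $2$, and for $\ell=\langle\varphi,\psi\rangle$ we have
\[
 \chi_\ell(v)+\chi_\ell(v')+\chi_\ell(v+v')\equiv(\varphi\wedge\psi)(v,v')\pmod2 .
\]
So $\omega$ is the nondegenerate form of Lemma~\ref{lem:opt}. Lemma~\ref{lem:blocks}
gives an $\ea{n}{k}{d}{L-k}_q$ code, and Lemma~\ref{lem:add} raises $L-k$ to $c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:B}]
Let $m=2k$, $H=\dim\Hull$ and $n-d=k+\sigma-1=s\theta_{m-1}$. The $s$-fold repetition
of the simplex code has Singleton defect $\sigma-k$, so $B_q(k,\sigma)\ge s\theta_m$.
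Theorem~\ref{thm:long}(i) and the Griesmer bound give
$(q+1)n-H\ge d\theta_m/q^{m-2}$. As $\theta_m=(q+1)q^{m-2}+\theta_{m-2}$, this says
$q^{m-2}H+\theta_{m-2}\,n\le(n-d)\theta_m$. Since $n>H$ and $\theta_{m-2}>0$, we get
$\theta_{m-1}H<s\theta_{m-1}\theta_m$.
\end{proof}

\subsection{Additive codes}\label{app:add}

\begin{proof}[Proof of Theorem~\ref{thm:stair}]
\emph{Lower bound.} Lemma~\ref{lem:proj} gives $\sigma\ge0$, that is, $k\le r$. Build
a set $T$ of $r$ qudits from the empty set, each time adding a qudit that increases
$R$ the most. Then build a second set $T'$ of $r$ qudits from the empty set by the
same rule, using only qudits outside $T$. Let $U$ be the set of the other $n-2r$
qudits, and put
\[
 I=R(T\cup U)-R(T),\qquad I'=R(T'\cup U)-R(T').
\]
A qudit $t\in U$ was available at every step of both constructions. By submodularity,
$R(T\cup\{t\})-R(T)$ is at most each of the $r$ increments that add up to $R(T)$. It
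is an integer, so by Lemma~\ref{lem:proj} it is at most $\lfloor2h\sigma/r\rfloor$.
The same holds for $T'$. Using submodularity again,
\[
 I+I'\le2(n-2r)\lfloor2h\sigma/r\rfloor .
\]
Next, $I$ is the dimension of the projection onto $U$ of the hull vectors that vanish
on $T$, and similarly for $I'$. A hull vector that vanishes on $T$ and one that
vanishes on $T'$ are orthogonal and overlap only on $U$. So the two projections are
orthogonal, and $I+I'\le2h(n-2r)$.

Rank--nullity gives $\dim\Hull=R(T)+I+S(T')=R(T')+I'+S(T)$. We add the two
expressions and apply Lemma~\ref{lem:proj} to $T$ and $T'$. This gives
\[
 2h(n-k-c)\le4h\sigma+2(n-2r)\min\{h,\lfloor2h\sigma/r\rfloor\}.
\]
Since $h-\lfloor2h\sigma/r\rfloor=\lceil h(k-\sigma)/r\rceil$, the minimum equals
$h-j$. Substituting $\sigma=r-k$ gives Eq.~\eqref{eq:stair}.

\emph{Codes attaining the bound.} Choose distinct nonzero
$\alpha_1,\dots,\alpha_n\in\F_b$. A \emph{layer} consists of one subqudit from each
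qudit. For $0\le\kappa\le r$ put
$u_t=\alpha_t^{\,n-2r+\kappa}/\prod_{s\ne t}(\alpha_t-\alpha_s)$. On one layer let
$\Cd$ consist of the vectors with components $(F(\alpha_t),u_tG(\alpha_t))$, where
$F$ and $G$ are polynomials of degree less than $r$. This space has dimension $2r$,
and its nonzero vectors have weight at least $d$. By Lagrange interpolation,
$\sum_tu_t\alpha_t^e$ is $0$ for $0\le e<2r-\kappa-1$ and $1$ for $e=2r-\kappa-1$.
The $r\times r$ Hankel matrix of the pairing between $F$ and $G$ is therefore zero
outside its last $\kappa$ rows and columns, where it is antitriangular with ones on
the antidiagonal. Its rank is $\kappa$. So the layer carries $\kappa$ logical
subqudits and, by Eq.~\eqref{eq:par}, uses $\kappa+n-2r$ pairs of subqudits.

We have $j\le h$ and $2hk\le(h+j)r$. Use $j$ such layers, with $\min\{hk,jr\}$
logical subqudits in total. The remaining number $\kappa_0=\max\{0,hk-jr\}$ satisfies
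$2\kappa_0\le(h-j)r$. On the other $h-j$ layers apply Lemma~\ref{lem:tele} over
$\F_b$ with $n_2=0$. For $E$ take an embedding of $\F_b^{2\kappa_0}$ into the direct
sum of $h-j$ Reed--Solomon codes of length $n$ and dimension $r$, one on each layer.
This part uses $\kappa_0$ pairs of subqudits. In the direct sum of all the parts, a
vector outside the hull is nonzero on at least $d$ subqudits of some layer, and hence
on at least $d$ qudits. The number of pairs of subqudits is $hk+j(n-2r)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bdh}]
For $2r\ge n$ the BDH bound holds for all codes~\cite[Cor.~9]{GHW}. For $2r<n$,
Eq.~\eqref{eq:stair} is the BDH bound when $j=h$ and is strictly weaker when $j<h$.
Finally $j=h$ exactly when $h(k-\sigma)>(h-1)(k+\sigma)$, that is, when
$k>(2h-1)\sigma$.
\end{proof}

\subsection{The case $k=\sigma$}\label{app:diag}

An arc in $\mathrm{PG}(N,q)$ is a set of points of which any $N+1$ are independent.
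We use the following facts, for $N\ge3$ and $q\ge N+2$~\cite{HT}. A normal rational
curve is an arc of $q+1$ points, and it is determined by any $N+3$ of them. For odd
$q$, every arc with more than $q-\sqrt q/4+N-1/4$ points lies on a normal rational
curve~\cite{Thas}.

\begin{proof}[Proof of Theorem~\ref{thm:diag}]
\emph{Lower bound.} Here $r=2k$ and $h=1$. Suppose $H=\dim\Hull\ge q+2-2k$. We must
show that $n\ge2H$. Note that $H\ge2k+3$.

We first recover the functionals of~\cite{BWK}. No qudit $t$ has $R(\{t\})=2$.
Otherwise we could add $2k-1$ qudits to $t$, each increasing $R$, and reach
$R(T)\ge2k+1$, contrary to Lemma~\ref{lem:proj}. After a symplectic change of basis
at each qudit, all hull vectors therefore have $x$-part zero. For $t$ in the support
of the hull, let $g_t\ne0$ be the functional $z_t$ on $\Hull$, and let $f_t$ be the
functional $x_t$ on $\Cd/\Hull$. The hull is orthogonal to $\Cd$, so
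\begin{equation}\label{eq:orth}
 \sum_tg_t\otimes f_t=0 .
\end{equation}
If $2k$ of the $g_t$ are independent, then so are the corresponding $f_t$. If they
were not, some nonzero logical class would have $x_t=0$ on these qudits. Adding a
hull vector would clear the $z_t$ as well and leave weight less than $d$. A smaller
independent set of $g_t$ extends to one of size $2k$, so the same holds for it. In
particular $f_t\ne0$, and qudits with proportional $f_t$ have proportional $g_t$.

Every basis of the dual space of $\Hull$ chosen among the $g_t$ thus gives an arc of
$H$ points $\langle f_t\rangle$ in $\mathrm{PG}(2k-1,q)$. As $\sqrt q\ge16k$, we have
$H>q-\sqrt q/4+2k-5/4$, so each such arc lies on a normal rational curve. Fix one
basis, with curve $\Gamma$. Any other $g_t$ can be exchanged into this basis. The new
arc shares $H-1\ge2k+2$ points with the old one, so its curve is again $\Gamma$.
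Hence all the points $\langle f_t\rangle$ lie on $\Gamma$.

Group the qudits of the support by these points into $\nu\le q+1$ classes, and choose
a representative $s$ in each. The $g_s$ span the dual space of $\Hull$, so $H\le\nu$.
Eq.~\eqref{eq:orth} becomes $\sum_s\gamma_s\,g_s\otimes f_s=0$ with scalars
$\gamma_s$, and $\gamma_s=1$ for a class with a single qudit. Let
$J=\{s:\gamma_s\ne0\}$, and suppose that $J$ is not empty. The matrices with columns
$\gamma_sg_s$ and $f_s$, $s\in J$, have orthogonal row spaces, so their ranks add up
to at most $|J|$. The first rank is positive, and the second is $\min\{|J|,2k\}$
because $\Gamma$ is an arc. Hence $|J|>2k$, and the $g_s$ with $s\in J$ have rank at
most $|J|-2k$. This gives $H\le\nu-2k\le q+1-2k$, a contradiction. So $J$ is empty,
every class has at least two qudits, and $n\ge2\nu\ge2H$.

\emph{Codes attaining the bound.} Let $V$ be the space of binary forms of degree
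$2k-1$. For $\xi\in\F_{q^2}\setminus\F_q$, evaluation at $\xi$ maps $V$ onto
$\F_{q^2}\cong\F_q^2$. There are $(q^2-q)/2\ge q+1$ pairwise nonconjugate such $\xi$.

Apply Lemma~\ref{lem:tele} with $E$ the evaluation on $\mathbb P^1(\F_q)$ and $E'$
the evaluation at $n-q-1$ of these $\xi$. The zero components of a vector in a
nonzero class give distinct roots of its form, so there are at most $2k-1$ of them.
This code has $c=n-k-(q+1-2k)$.

Next apply Lemma~\ref{lem:blocks} with blocks of two qudits at $\lfloor n/2\rfloor$
distinct points of $\mathbb P^1(\F_q)$. As in~\cite{BWK}, let $\varphi_i$ and
$\psi_i$ be the value and the derivative at the point, in a local coordinate. If $n$
is odd, add a block of one qudit given by evaluation at one $\xi$. A nonzero form
cannot have $k$ double roots, so the first $k$ blocks give a basis of $V^*$, and
$\omega$ can be made nondegenerate. The number $n-w(v)$ is at most the number of
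roots of $v$ counted with multiplicity, hence at most $2k-1$. This code has
$c=n-k-\lfloor n/2\rfloor$.
\end{proof}

\section{Examples and comparisons}\label{app:ex}

\subsection{One logical qudit}

The first two cases of Corollary~\ref{cor:small} follow from Theorem~\ref{thm:long}
and the values of $\lambda_q(1,d)$ found in Appendix~\ref{app:long}. At $d=n-1$ they
recover the values of $c_{\min}$ found in~\cite{BWK} for $n\ge2q+2$, including the
extra pair that qubits need at odd $n$. Three blocks of $s$ qubits give optimal
$\ea{3s}{1}{2s+1}{2}_2$ codes. For $s=2$ and $s=3$ these are the parameters of two
examples in~\cite{BWK}.

For $q\ge3$ the threshold $c_0(q,1)=q$ cannot be lowered. Eq.~\eqref{eq:main} allows
$\ea{2q+1}{1}{2q}{q-1}_q$, but it is shown in~\cite{BWK} that this length and
distance need $q$ pairs.

\subsection{Two logical qubits}

The third case of Corollary~\ref{cor:small} follows from
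\[
 \lambda_2(2,d)=\lceil(15d+5)/4\rceil\qquad(d\ge1).
\]
Optimal binary LCD codes of dimension four, not required to be even, were determined
in~\cite{AH}. We prove the even case directly.

Let $w$ be half the weight function of an even LCD code of dimension four, length $N$
and distance at least $2d$. Then $w\bmod2$ is a nondegenerate quadratic form on
$\F_2^4$, so it is odd at $6$ or $10$ of the $15$ nonzero vectors. At least five of
them therefore have $w\ge d+1$, and $4N\ge\sum_vw(v)\ge15d+5$.

The even-weight code $[5,4,2]$ and the tensor square $[9,4,4]$ of the code $[3,2,2]$
are even and LCD. They attain the bound for $d=1$ and $d=2$. In each of them the
words of more than minimum weight span the code. Choose a basis of such words, and
append to every codeword two copies of its four coordinates in this basis. Inner
products do not change. The basis words gain weight $2$, and all other nonzero words
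gain at least $4$. This gives even LCD codes $[13,4,6]$ and $[17,4,8]$. Finally,
appending the self-orthogonal simplex code $[15,4,8]$ raises $d$ by $4$ and the
length by $15$.

\end{document}
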